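# Exact Field Integration on Hyperbolic Graphs at the Cost of One Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski et al. (2023) showed that on an unweighted $N$-vertex graph of bounded connected treewidth, the matrix $[f(\mathrm{dist}(u,v))]$ can be applied to a vector in time $O(N\log^2N)$, for any $f$. We enlarge the class of graphs and reduce the time. Our algorithm, HyperbolicMultipole (HM), is exact on all graphs of bounded Gromov hyperbolicity that exclude a subdivision of a fixed clique. These include graphs of bounded connected treewidth, hyperbolic graphs of bounded degree or genus, and point cloud octrees with neighbor links, whose treewidth can be $\Omega(N^{2/3})$. After linear pre-processing, HM costs as much as one polynomial multiplication, up to a constant factor, and so runs in time $O(N\log N)$. For exponential kernels it runs in time $O(N)$. A matching reduction shows that the cost of a polynomial multiplication is unavoidable, and conditional lower bounds show that neither hypothesis on the graph can be dropped.

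## 1. Introduction & Related Work

Let $G=(V,E)$ be a connected unweighted graph with $N$ vertices and shortest-path distance $d$. Given a function $f$ and a field $\mathbf x\in\mathbb C^V$, the task of *graph-field integration* (GFI) is to evaluate

$$(\mathbf K_f\mathbf x)_u=\sum_{v\in V}f(d(u,v))\,x_v\qquad\text{for all }u\in V.$$

Tensor-valued fields are handled one coordinate at a time. Writing down $\mathbf K_f$ takes quadratic time. On a path, however, $\mathbf K_f$ is Toeplitz and a single convolution suffices. This suggests a question: *on which graphs is exact GFI, for every $f$, as cheap as it is on a path?*

Choromanski et al. (2022) integrate on trees in time $O(N\log^2N)$, and on grids by the multidimensional FFT. Choromanski et al. (2023, Theorem 2.4) extend the tree bound to graphs of *bounded connected treewidth* (BCTW). This is the theorem we improve. Later integrators handle weighted trees with structured kernels (Choromanski et al., 2024) or adapt to the shape of a tree (Roy et al., 2026).

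For small treewidth, range searching gives near-linear algorithms for particular kernels (Cabello & Knauer, 2009; Cabello, 2019; Choromanski et al., 2026). The last of these works also treats bounded genus, by approximating the metric. The related problem of counting the pairs at each distance can be solved in time $N^{3/2+\varepsilon}$ for bounded treewidth (Gaspers & Lau, 2018). Apart from the grid case, all these exact near-linear methods need very small separators.

We rely on negative curvature instead. In a hyperbolic graph, a breadth-first search tree gives distances up to an additive error (Chepoi et al., 2008; 2018), and exact eccentricities can be found quickly if the graph is also Helly (Dragan et al., 2021). We know of no earlier exact near-linear integrator for hyperbolic graphs of bounded degree, even for one fixed exponential kernel.

Our contributions are the following.

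1. We give an exact deterministic integrator for hyperbolic graphs that exclude a clique subdivision, with no bound on treewidth. It takes time $O(N\log N)$ for **arbitrary** $f$ and $O(N)$ for exponential polynomials (Sec. 2.2).
2. On BCTW graphs, this improves the bounds $O(N\log^2N)$ and $O(N\log^{1.383}N)$ of Choromanski et al. (2023), and it reduces pre-processing to $O(N)$.
3. We show that the running time is optimal relative to polynomial multiplication, and we give barriers to removing either hypothesis. For bounded degree, we obtain a doubly exponential dependence on the hyperbolicity and show that it is necessary under the Strong Exponential Time Hypothesis, SETH (Sec. 2.3).

Several ingredients have known sources. Our signatures adapt the signature vectors of Choromanski et al. (2023), and their finite-state evolution is analogous to the cone types of Cannon (1984). Our partition of vertex pairs follows the plan of the Fast Multipole Method (Greengard & Rokhlin, 1987) and of well-separated pair decompositions (Callahan & Kosaraju, 1995). We also use long-path decompositions (see Bender & Farach-Colton, 2004) and the transposition principle (see Bostan et al., 2003).

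## 2. HyperbolicMultipole

### 2.1 Tractability and Hyperbolic Graphs

We count word operations and arithmetic operations in $\mathbb C$ at unit cost. The function $f$ is given by its values at $0,\dots,N-1$.

Let $\mathsf M(n)\ge n$ bound the time needed to multiply two polynomials of degree less than $n$. We make the usual assumptions that $\mathsf M(n)/n$ is nondecreasing and that $\mathsf M(cn)=O(c^2\mathsf M(n))$ for $c\geq 1$. Products of total length $O(n)$ then cost $O(\mathsf M(n))$. The FFT gives $\mathsf M(n)=O(n\log n)$. A recent preprint (OpenAI, 2026) announces an exact Fourier transform in time $o(n\log n)$. We do not use it, but any such gain carries over to our bounds.

**Definition 2.1** (tractability; Choromanski et al., 2022). For a graph family $\mathcal G$, the pair $(\mathcal G,f)$ is *$T$-tractable* if the map $\mathbf x\mapsto\mathbf K_f\mathbf x$ can be evaluated in time $O(T)$ on every member of $\mathcal G$.

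**Definition 2.2** (hyperbolicity). The *Gromov product* is $(u|v)_w=\frac12\big(d(u,w)+d(v,w)-d(u,v)\big)$. A graph is *$\delta$-hyperbolic* if all vertices $u,v,p,w$ satisfy

$$(u|v)_w\ge\min\{(u|p)_w,(p|v)_w\}-\delta.\tag{1}$$

For integers $\delta\ge1$ and $q\ge3$, let $\mathcal H_{\delta,q}$ be the family of connected $\delta$-hyperbolic graphs that contain no subdivision of $K_q$ as a subgraph.

**Table 1.** The closest exact tractability results.

| Graphs | $f$ | $T$ | Source |
|---|---|---|---|
| BCTW | arbitrary | $N\log^2N$ | Choromanski et al. (2023) |
| BCTW | exponential | $N\log^{1.383}N$ | Choromanski et al. (2023) |
| weighted, fixed treewidth $k$ | exponential, other structured kernels | $N\log^{\mathrm{poly}(k)}N$ | Choromanski et al. (2026) |
| $\mathcal H_{\delta,q}$ | arbitrary | $\mathsf M(N)$ | Theorem 2.3 |
| $\mathcal H_{\delta,q}$ | exponential polynomial | $N$ | Theorem 2.3 |

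### 2.2 Beyond BCTW Graphs

A family is BCTW if its members have tree decompositions whose bags are connected and of bounded size. Equivalently, it has bounded treewidth and geodesic cycles of bounded length (Diestel & Müller, 2012). Applying (1) to four almost equally spaced vertices shows that a geodesic cycle in a $\delta$-hyperbolic graph has length $O(\delta)$. Together with Lemma A.2, this shows that BCTW means exactly "bounded hyperbolicity and bounded treewidth". Our main theorem keeps the first condition and weakens the second.

**Theorem 2.3.** *Fix $\delta$ and $q$. Every $G\in\mathcal H_{\delta,q}$ can be pre-processed deterministically in time $O(N)$, independently of $f$, so that $\mathbf K_f\mathbf x$ can then be computed exactly*

1. *in time $O(\mathsf M(N))$ for every $f$;*
2. *in time $O(N)$ if $f(r)=\sum_jp_j(r)e^{\lambda_jr}$, where $\lambda_j\in\mathbb C$, and the number of terms and the degrees of the polynomials $p_j$ are bounded.*

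For an example from point clouds, take a finite set in $[0,1)^3$. Its *linked octree* has a vertex for each occupied dyadic cell down to a chosen depth. Each cell is adjacent to its parent and to the occupied cells of the same depth that touch it. If all cells are occupied, this graph contains a three-dimensional grid on $\Omega(N)$ vertices, so its treewidth is $\Omega(N^{2/3})$.

**Corollary 2.4.** *The bounds of Theorem 2.3 hold for BCTW graphs, for linked octrees, and for graphs of bounded hyperbolicity that have bounded degree, bounded genus or a fixed excluded minor. On these graphs, the numbers of pairs at all distances can be found in time $O(\mathsf M(N))$, and all sums $\sum_vd(u,v)$ in time $O(N)$.*

The sketch below also outlines the algorithm. The full proof is in Sec. A.2.

*Proof sketch of Theorem 2.3.* It suffices to compute

$$P(z)=\sum_{u,v\in V}y_ux_vz^{d(u,v)}\tag{2}$$

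by a program that is linear in the auxiliary vector $\mathbf y$.

**Step 1: Gates.** Fix a breadth-first search tree. By hyperbolicity, a geodesic from $u$ first runs close to the tree path from $u$ to the root. Many disjoint paths close to one long segment of that tree path would force a subdivision of $K_q$. So a bounded set of *gates* meets all geodesics that follow the segment. The gates need not separate the graph, which is why treewidth plays no role.

**Step 2: The signature tree.** At regular intervals on the way from $u$ to the root, we record the normalized distances from $u$ to the gates. Each record determines the next, and the distinct records form a tree with $O(N)$ nodes.

**Step 3: Critical pairs.** For every pair $(u,v)$, one pair of records, located where the two tree paths diverge, determines $d(u,v)$ exactly. This expresses $P$ as a sum of products of subtree polynomials.

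**Step 4: Summation.** The sum may have quadratically many terms, and the terms may have large degree. We cut the signature tree into long paths. Pairs near the starts of these paths are grouped by inclusion–exclusion. The others are charged to the paths and summed along each path. All products together have length $O(N)$.

**Step 5: Transposition.** Running the program backwards on the values of $f$ yields $\mathbf K_f\mathbf x$.

### 2.3 Limits of Fast Integration

For bounded degree we can let $\delta$ grow with $N$.

**Theorem 2.5.** *On $\delta$-hyperbolic graphs of fixed maximum degree, with $\delta$ given, GFI for arbitrary $f$ takes total time $2^{2^{O(\delta)}}\mathsf M(N)$.*

This is $N^{1+o(1)}$ when $\delta\le c\log\log N$ for a small constant $c>0$. In the next theorem, $f$ is part of the input and all times include pre-processing.

**Theorem 2.6.**

*(a) GFI on paths in time $T(N)$ yields multiplication of polynomials of degree less than $n$ in time $T(3n)+O(n)$.*

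*(b) Multiplying two $m\times m$ matrices reduces, in time $O(m^2)$, to two instances of GFI on a graph with $O(m^2)$ vertices, treewidth $2$ and maximum degree $3$.*

*(c) Assume SETH and let $\varepsilon>0$. Even when $f$ and $\mathbf x$ take values in $\{0,1\}$, no word-RAM algorithm performs GFI in time $O(N^{2-\varepsilon})$ on either of the following families:*

- *a certain family of $8$-hyperbolic graphs of bounded expansion;*
- *graphs of maximum degree $4$ and hyperbolicity $O(\log\log N)$.*

Part (a) matches Theorem 2.3. By (b), almost linear time without hyperbolicity would imply that the matrix multiplication exponent is $2$. The same holds if the word "connected" is deleted from the theorem of Choromanski et al. (2023).

By (c), the excluded subdivision cannot be relaxed to sparsity, and the factor in Theorem 2.5 cannot be reduced to $2^{2^{o(\delta)}}$. The first family in (c) is sparse and has geodesic cycles of bounded length. Thus, under SETH and with pre-processing counted, Corollary 2.5 of Choromanski et al. (2023), which is stated for all such families, needs a further hypothesis such as bounded treewidth.

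## 3. Conclusion

On hyperbolic graphs that exclude a clique subdivision, exact integration with an arbitrary distance kernel has the same complexity as convolution. Small balanced separators are not needed. The result is theoretical: the constants are large, and we report no experiments. It does not cover general edge weights or large flat meshes, whose hyperbolicity is unbounded.

# Appendix

## A. Theoretical Analysis

### A.1 Warmup Results

We begin with two standard facts about hyperbolicity. The second, with a better constant, is due to Chepoi et al. (2008).

**Lemma A.1.** *In a $\delta$-hyperbolic graph, let $a$ lie on a geodesic from $w$ to $u$, and let $b$ lie on a geodesic from $w$ to $v$. Then*

$$\min\{d(w,a),d(w,b),(u|v)_w\}-2\delta\le(a|b)_w\le(u|v)_w .$$

*In particular, if $d(w,a)=d(w,b)\le(u|v)_w$, then $d(a,b)\le4\delta$.*

*Proof.* We have $(a|u)_w=d(w,a)$ and $(v|b)_w=d(w,b)$, so two applications of (1) give the lower bound. The upper bound restates $d(u,v)\le d(u,a)+d(a,b)+d(b,v)$. ∎

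**Lemma A.2.** *If $G$ has a tree decomposition in which any two vertices of a bag are at distance at most $k$ in $G$, then $G$ is $2k$-hyperbolic.*

*Proof.* Take geodesics from $w$ to $u$ and from $w$ to $v$, and let $Q$ be the union of geodesics from $u$ to $p$ and from $p$ to $v$. These three connected sets meet pairwise. By the Helly property of subtrees, some bag meets all three, in vertices $a,b,c$ respectively. From $d(u,v)\le d(u,a)+k+d(b,v)$ we get $d(w,a)+d(w,b)\le2(u|v)_w+k$. Hence $d(w,c)\le(u|v)_w+3k/2$. Since $c\in Q$, we also have $d(w,c)\ge\min\{(u|p)_w,(p|v)_w\}$. ∎

Next we state the results on sparse graphs that we use. Given a linear order on $V$ and an integer $R$, let $\mathrm{Hub}(v)$ be the set of vertices $w$ such that $w$ is the least vertex of some $v$–$w$ path of length at most $R$. A family has *bounded expansion* if and only if, for each $R$, its members have orders in which these sets have bounded size (Zhu, 2009). Such graphs have $O(N)$ edges. Graphs with no subdivision of $K_q$ form a family of bounded expansion (see Dvořák et al., 2013).

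**Theorem A.3.** *Fix a family of bounded expansion.*

*(i) (Dvořák, 2013, Sec. 3.) For fixed $R$, an order with $|\mathrm{Hub}(v)|=O(1)$ for all $v$ can be found in time $O(N)$.*

*(ii) (Dvořák, Král' & Thomas, 2013, Sec. 5.) Fix an existential first-order sentence about adjacency and finitely many kinds of vertex marks. After $O(N)$ initialization, each of the following takes time $O(1)$: adding a mark, removing a mark, and deciding the sentence and returning a satisfying assignment if one exists.*

For $w\in\mathrm{Hub}(v)$, let $\ell(v,w)$ be the length of a shortest path witnessing this membership. From each $w$, run a breadth-first search to depth $R$ through vertices larger than $w$. This finds all hub sets and lengths in time $O(N+\sum_v|\mathrm{Hub}(v)|\deg v)=O(N)$. Define

$$\tilde d(v,v')=\min_{w\in\mathrm{Hub}(v)\cap\mathrm{Hub}(v')}\big(\ell(v,w)+\ell(v',w)\big),\tag{3}$$

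where $\min\emptyset=\infty$. Then $\tilde d\ge d$. Equality holds whenever $d(v,v')\le R$, as one sees by taking $w$ to be the least vertex of a geodesic. So distances up to $R$ are available in constant time.

The last tool evaluates a triangular sum without the logarithmic loss of divide and conquer.

**Lemma A.4.** *Let $A_i,B_i\in\mathbb C[\xi]$ have degree at most $e_i$, where $e_i\geq 0$ and $0\le i\le m$, and put $n=\sum_i(e_i+1)$. Then*

$$S=\sum_{i\le j}A_iB_j\xi^{j-i}$$

*can be computed with $O(n)$ operations together with polynomial products of total length $O(n)$. In each product, one factor is linear in the $A_i$ and the other is linear in the $B_j$.*

*Proof.* For an interval $I$ of indices, put $A_I=\sum_{i\in I}A_i\xi^{-i}$ and $B_I=\sum_{j\in I}B_j\xi^j$. Let $[\cdot]_+$ delete the terms with negative exponent. Since $S$ has no such terms,

$$S=[A_{[0,m]}B_{[0,m]}]_+-\Big[\sum_{j<i}A_iB_j\xi^{j-i}\Big]_+ .\tag{4}$$

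Give the gap between $p$ and $p+1$ the weight $\gamma_p=\max\{e_p,e_{p+1}\}$. Start from singleton intervals and close the gaps in order of nondecreasing weight, found by counting sort. Closing gap $p$ merges intervals $I=[l,p]$ and $I'=[p+1,r]$. Each pair $j<i$ is united exactly once. So the last bracket in (4) is the sum of $[A_{I'}B_I]_+$ over all merges.

At this merge, every index of $I\cup I'$ borders a closed gap, so its degree bound is at most $\gamma=\gamma_p$. Thus $B_I$ has no exponent above $p+\gamma$, and $A_{I'}$ has none above $\gamma-p-1$. Only the exponents at least $p+1-\gamma$ in $B_I$, and at least $-p-\gamma$ in $A_{I'}$, can contribute to $[A_{I'}B_I]_+$. There are at most $2\gamma$ of each, so one product of length $O(\gamma)$ suffices.

For each current interval, store its two polynomials as doubly linked lists of consecutive coefficients, ending at the degree bound. The coefficients just described lie at the top ends of their lists. To form $B_{I\cup I'}$, detach the at most $\gamma$ entries of $B_I$ with exponent above $p$. Add them into the beginning of $B_{I'}$, extending that list if needed, and concatenate. Form $A_{I\cup I'}$ in the same way, moving the at most $\gamma$ entries of $A_{I'}$ with exponent above $-p-1$.

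A merge costs $O(\gamma_p+1)$ apart from its product, and $\sum_p(\gamma_p+1)\le2n$. The first term of (4) is one further product of length $O(n)$. ∎

### A.2 Proof of Theorem 2.3

Constants in this section depend on $\delta$ and $q$. Fix a breadth-first search tree with root $o$. Write $h(u)=d(o,u)$ and $(u|v)=(u|v)_o$. For $0\le r\le h(u)$, let $u_r$ be the ancestor of $u$ with $h(u_r)=r$. Put

$$L=(q-1)(8\delta+1),\qquad J=L+4\delta,$$

and compute the hub sets for $R=6J$. We first show how to compute the polynomial $P$ of (2).

#### Step 1. Gates

Let $h(a)\ge L$. An *escort* of $a$ is a path $p_0,\dots,p_L$ in $G$ such that $d(p_j,a_{h(a)-j})\le4\delta$ for all $j$.

**Lemma A.5.** *There is a constant $\kappa$ such that no vertex has more than $\kappa$ pairwise vertex-disjoint escorts.*

*Proof.* For $0\le k<q$, put $c_k=a_{h(a)-k(8\delta+1)}$. The balls of radius $4\delta$ around these vertices are disjoint. For each escort $Q$ of $a$ and each $k$, choose a *connector*, that is, a path of length at most $4\delta$ from $c_k$ to $Q$. Let $F_Q$ be the vertex set of $Q$ and its connectors. It has at most $m=L+1+4\delta q$ elements.

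Put $p=m+\binom q2m^q$ and $\kappa=m\cdot m!\,p^m$. Suppose that there are more than $\kappa$ disjoint escorts. At most $m$ of them can have the same set $F_Q$, so there are more than $m!\,p^m$ distinct sets. By the sunflower lemma (Erdős & Rado, 1960), some $p$ of these sets have all their pairwise intersections equal to one set $C$. This set contains every $c_k$, and $|C|\le m$.

Among these $p$ escorts, discard the at most $m$ that meet $C$. For each remaining one, let $w_k$ be the last vertex of $C$ on its $k$-th connector. By the pigeonhole principle, $\binom q2$ escorts give the same tuple $(w_0,\dots,w_{q-1})$. The entries of this tuple lie in disjoint balls, so they are distinct.

Assign a different one of these escorts $Q$ to each pair $k<k'$. The two connectors and $Q$ contain a $w_k$–$w_{k'}$ path whose interior lies in $F_Q\setminus C$. The sets $F_Q\setminus C$ are pairwise disjoint, so these paths form a subdivision of $K_q$. This is a contradiction. ∎

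Let $Z(a)$ be the vertex set of an inclusion-maximal family of disjoint escorts of $a$. If $h(a)<L$, put $Z(a)=\emptyset$. Every escort of $a$ meets $Z(a)$, and

$$|Z(a)|\le\kappa(L+1),\qquad d(a,g)\le J\ \text{ and }\ h(g)\le h(a)+4\delta\quad\text{for }g\in Z(a).\tag{5}$$

To compute $Z(a)$, give $a_{h(a)-j}$ the mark $j$ for $0\le j\le L$. The existence of an escort avoiding all vertices marked "used" is then a fixed existential sentence. Repeatedly find such an escort and mark its vertices as used, and finally erase all marks. By Theorem A.3(ii) and Lemma A.5, this takes time $O(1)$ for each $a$.

**Lemma A.6.** *Let $a=u_r$ and suppose that $(u|v)\le r-L$. Then every geodesic from $u$ to $v$ contains a vertex $g\in Z(a)$ with $d(u,g)\le h(u)-(u|v)$.*

*Proof.* For $0\le j\le L$, put $n_j=h(u)-r+j$. Then

$$n_j\le h(u)-(u|v)=(o|v)_u\le d(u,v).$$

Let $p_j$ be the vertex of the geodesic at distance $n_j$ from $u$. The vertex $a_{r-j}$ is at the same distance from $u$ on a geodesic to $o$. Lemma A.1 with base point $u$ gives $d(p_j,a_{r-j})\le4\delta$. So $p_0,\dots,p_L$ is an escort of $a$, and it meets $Z(a)$. ∎

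#### Step 2. The signature tree

Put $\tau(u)=\lfloor h(u)/J\rfloor+2$. For $0\le i\le\tau(u)$, define the *node* $s_i(u)=(i,a,\sigma)$ as follows.

- Its *rank* is $i$.
- Its *anchor* is $a=u_{\min\{iJ,\,h(u)\}}$.
- Its *gates* are the vertices of $Z(a)$ if $h(a)=iJ$. Otherwise $i\in\{\tau(u)-1,\tau(u)\}$; we then call the node *private*, and its only gate is $a=u$.
- Its *signature* is the function $\sigma(g)=d(u,g)-J(\tau(u)-i)$ on its gates.

Equal triples arising from different vertices are the same node. The anchor of a node of rank $i$ satisfies

$$(i-2)J\le h(a)\le iJ.\tag{6}$$

For a non-private node, $d(u,a)-J(\tau(u)-i)=h(u)-J\tau(u)\in[-2J,-J)$. By (5), its signature takes integer values in $[-3J,0]$. The signature of a private node is $0$ or $-J$. Hence each vertex anchors at most

$$\nu=2+(3J+1)^{\kappa(L+1)}$$

nodes.

**Lemma A.7.** *For $i\ge1$, the node $s_i(u)$ determines $s_{i-1}(u)$, which can be computed from it in time $O(1)$.*

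*Proof.* Let $s_i(u)=(i,a,\sigma)$. The new anchor is $a_{\min\{(i-1)J,\,h(a)\}}$, and together with the rank it determines the new gates. We claim that the new signature is

$$\sigma'(g')=\min_g\big(\sigma(g)+d(g,g')\big)-J,$$

where $g$ ranges over the gates of $s_i(u)$. This is equivalent to the statement that some geodesic from $u$ to $g'$ contains such a gate.

If $s_i(u)$ is private, $u$ itself is the gate. Otherwise (5) gives $(u|g')\le h(g')\le(i-1)J+4\delta=iJ-L$, and Lemma A.6 applies. Finally, $d(g,g')\le3J$, so (3) supplies the required distances. ∎

Declare $s_{i-1}(u)$ to be the parent of $s_i(u)$. There is only one node of rank $0$, so this defines a tree $\mathcal T$ with at most $\nu N$ nodes. Its leaves are the nodes $s_{\tau(u)}(u)$, one for each vertex $u$. To build $\mathcal T$ in time $O(N)$, walk up from each leaf until reaching the root or an existing node. Existing nodes are looked up in lists of length at most $\nu$ stored at the anchors.

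Let $\mathrm{ht}(s)$ be the height of the subtree of $\mathcal T$ rooted at $s$. For $s$ of rank $i$, define

$$X_s(\xi)=\sum_{u:\,s_i(u)=s}x_u\,\xi^{\tau(u)-i},$$

and define $Y_s$ in the same way from $\mathbf y$. Both have degree at most $\mathrm{ht}(s)$. If $s$ is not a leaf, then $X_s=\xi\sum_tX_t$, summed over the children $t$ of $s$, and likewise for $Y_s$.

#### Step 3. Critical pairs

Let $s,t$ be nodes of the same rank $i$, possibly equal, with anchors $a,b$.

- The ordered pair $(s,t)$ is *split* if $(a|b)\le(i-1)J$.
- It is *critical* if it is split and the pair of its parents is not.
- The nodes $s,t$ are *neighbors* if $d(a,b)\le4J$.

For a split pair, put

$$c(s,t)=\min_{g,g'}\big(\sigma_s(g)+d(g,g')+\sigma_t(g')\big),$$

where $g$ ranges over the gates of $s$ and $g'$ over those of $t$.

**Lemma A.8.** *For all $u,v\in V$, there is exactly one $i\le\min\{\tau(u),\tau(v)\}$ for which $(s,t)=(s_i(u),s_i(v))$ is critical. For this $i$,*

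$$d(u,v)=J(\tau(u)-i)+J(\tau(v)-i)+c(s,t).\tag{7}$$

*Moreover, $s_j(u)$ and $s_j(v)$ are neighbors for all $j\le i$.*

*Proof.* Let $\rho_j$ be the Gromov product of the anchors of $s_j(u)$ and $s_j(v)$. We have $(u|v)\le\min\{h(u),h(v)\}$. Lemma A.1 therefore shows that $\rho_j$ is nondecreasing in $j$ and that

$$\min\{jJ,(u|v)\}-2\delta\le\rho_j\le(u|v).$$

If the pair of rank $j$ is split, the minimum is at most $(j-1)J+2\delta<jJ$. Thus

$$(u|v)\le(j-1)J+2\delta\le jJ-L.\tag{8}$$

It follows that $\rho_{j+1}\le jJ$, so the next pair, if it exists, is also split. The pair of rank $0$ is not split. The pair of rank $j=\min\{\tau(u),\tau(v)\}$ is split, because $(j-1)J>\min\{h(u),h(v)\}$. This proves that $i$ exists and is unique.

For $j<i$ we have $\rho_j>(j-1)J$. Also $\rho_i\ge\rho_{i-1}>(i-2)J$. So for every $j\le i$, the anchors are at distance at most $2(jJ-\rho_j)<4J$.

Fix a geodesic from $u$ to $v$. By (8) and Lemma A.6, it contains a gate $g$ of $s$ with $d(u,g)\le h(u)-(u|v)$; if $s$ is private, take $g=u$. Likewise it contains a gate $g'$ of $t$ with $d(g',v)\le h(v)-(u|v)$. These two bounds sum to $d(u,v)$, so $g$ does not come after $g'$. Hence

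$$d(u,v)=d(u,g)+d(g,g')+d(g',v).$$

For any other choice of gates, the right side is at least $d(u,v)$. Substituting the signatures gives (7). ∎

By Lemma A.8,

$$P(z)=\sum_{(s,t)\text{ critical}}z^{c(s,t)}\,Y_s(z^J)\,X_t(z^J).\tag{9}$$

For a non-root node $s$, let $U_s$ be the list consisting of its anchor, its parent's anchor and its gates. Every entry is within distance $J$ of the anchor of $s$. So for neighbors $s,t$, all distances between $U_s$ and $U_t$ are at most $6J$. Using (3), we can test in constant time whether $(s,t)$ is critical and, if it is, compute $c(s,t)\in[-6J,6J]$.

#### Step 4. Evaluating the sum

Join each non-leaf node of $\mathcal T$ to one child of maximum height. This partitions $\mathcal T$ into downward paths, called *spines*, each ending in a leaf. A node $s$ is followed on its spine by exactly $\mathrm{ht}(s)$ nodes. Call the first five nodes of each spine *young*, and all other nodes *old*. Then

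$$\sum_{s\text{ young}}(\mathrm{ht}(s)+1)\le5|\mathcal T|.\tag{10}$$

**Substep 4.1: Access to subtree polynomials.** For a spine $t_0,\dots,t_m$, put $B_m=X_{t_m}$. For $j<m$, put $B_j=\xi\sum_tX_t$, summed over the children of $t_j$ that are off the spine. Then

$$X_{t_i}=\sum_{j\ge i}B_j\xi^{j-i}.\tag{11}$$

Each child off the spine starts a spine of its own. So the polynomials $B_j$, over all spines, have total length $O(N)$.

Process each spine after all spines hanging from it. In an array of length $m+1$, add $\xi^jB_j$ for $j=m,m-1,\dots,0$. After step $i$ the array holds $\xi^iX_{t_i}$, and we can copy out $X_{t_i}$ in time $O(\mathrm{ht}(t_i)+1)$. In this way we obtain all $B_j$, together with $X_s$ for any prescribed list of nodes $s$, in time $O\big(N+\sum_s(\mathrm{ht}(s)+1)\big)$. The same holds for the polynomials $Y_s$.

**Substep 4.2: Pairs containing an old node.**

**Lemma A.9.** *Every node has at most $\kappa\nu$ old neighbors.*

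*Proof.* Let $t$ have rank $i$ and anchor $b$. Old nodes have rank at least $5$, so assume $i\ge5$. Distinct old neighbors of $t$ lie on distinct spines. Their ancestors of rank $i-5$ lie on the same spines and are therefore distinct too. If there are more than $\kappa\nu$ old neighbors, we can thus choose $\kappa+1$ of them whose anchors $a$ have pairwise distinct ancestors $a_{(i-5)J}$.

Put $r=(i-4)J$. For each chosen anchor $a$, (6) and $d(a,b)\le4J$ give $(a|b)\ge r$. By Lemma A.1, the path $a_r,a_{r-1},\dots,a_{r-L}$ is an escort of $b_r$. Since $L\le J$, this path consists of descendants of $a_{(i-5)J}$. So these $\kappa+1$ escorts are disjoint, contrary to Lemma A.5. ∎

Let $\mathcal P$ be the set of critical pairs that contain an old node.

**Lemma A.10.** *The set $\mathcal P$ can be listed in time $O(N)$, and*

$$\sum_{(s,t)\in\mathcal P}\big(1+\min\{\mathrm{ht}(s),\mathrm{ht}(t)\}\big)=O(N).$$

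*Proof.* For each rank in turn, mark the anchors of the old nodes of that rank. For every node $t$ of that rank, use Theorem A.3(ii) to find the marked vertices within distance $4J$ of its anchor, one at a time. Two further kinds of marks identify that anchor and the vertices already found. Scan the nodes anchored at the vertices found, and test each old neighbor for criticality. By Lemma A.9 this costs $O(1)$ for each $t$. By Lemma A.8 it finds every pair of $\mathcal P$.

For the estimate, take $(s,t)\in\mathcal P$. As long as both nodes and both their parents are old, replace the nodes by their parents. The resulting nodes $s',t'$ lie on the same spines as $s,t$, and they are neighbors by Lemma A.8. One of them is among the first six nodes of its spine $\pi$, and the other is old. Charge $(s,t)$ to $\pi$.

The pair $(s',t')$ determines $(s,t)$. Indeed, it determines the two spines, and by Lemma A.8 there is only one critical pair above their two leaves. By Lemma A.9, at most $2\cdot6\cdot\kappa\nu$ pairs are charged to $\pi$. Each has a member on $\pi$, so it contributes at most $|\pi|$. The total is at most $12\kappa\nu|\mathcal T|$. ∎

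Divide $\mathcal P$ into $O(1)$ groups according to the value $c=c(s,t)$ and to whether $\mathrm{ht}(s)\le\mathrm{ht}(t)$. Consider a group in which this inequality holds. The other groups are treated by exchanging the roles of $X$ and $Y$.

For a spine $t_0,\dots,t_m$, let $A_i$ be the sum of $Y_s$ over the pairs $(s,t_i)$ in the group. By Lemma A.10 and Substep 4.1, the polynomials $A_i$, over all spines, have total length $O(N)$ and can be formed in time $O(N)$. By (11),

$$\sum_iA_iX_{t_i}=\sum_{i\le j}A_iB_j\xi^{j-i}.$$

Evaluate this sum by Lemma A.4, substitute $\xi=z^J$, multiply by $z^c$ and add the result to the output. Over all spines and groups, we use $O(N)$ operations and products of total length $O(N)$.

**Substep 4.3: Pairs of young nodes.** There may be quadratically many such pairs, so we do not list them. For non-root nodes of equal rank, put $\omega(s,t)=z^{c(s,t)}$ if $(s,t)$ is critical, and $\omega(s,t)=0$ otherwise.

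For a node $s$ of rank $i$ with anchor $a$, put $e(s)=iJ-h(a)\in[0,2J]$. A pair with anchors $a,b$ is split exactly when

$$d(a,b)+e(s)+e(t)\ge2J.\tag{12}$$

Let $H_s$ be a list of the vertices of $\bigcup_{v\in U_s}\mathrm{Hub}(v)$. The *type* of $s$ consists of the following data, in which vertices are named only by their positions in $U_s$ and $H_s$:

- the table of values $\ell(v,w)$ for $v\in U_s$ and $w\in H_s$, with entry $\infty$ if $w\notin\mathrm{Hub}(v)$;
- the signature of $s$;
- the values of $e$ at $s$ and at its parent.

There are $O(1)$ types. Put $I(s,t)=\{(j,j'):H_s[j]=H_t[j']\}$.

The types $\alpha,\beta$ of $s,t$ and the set $I(s,t)$ determine $\omega(s,t)$ by the following rule. They determine $\tilde d$ on $U_s\times U_t$ through (3). If one of these values exceeds $6J$, the nodes are not neighbors, and $\omega(s,t)=0$. Otherwise all the values are true distances. Then (12) decides criticality, and the signatures give $c(s,t)$.

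Apply this rule formally to every set $I$ of index pairs, and call the result $\Omega_{\alpha\beta}(I)$. Put

$$\widehat\Omega_{\alpha\beta}(F)=\sum_{I\subseteq F}(-1)^{|F\setminus I|}\,\Omega_{\alpha\beta}(I).$$

These are $O(1)$ Laurent polynomials of bounded length. By Möbius inversion,

$$\omega(s,t)=\sum_{F\subseteq I(s,t)}\widehat\Omega_{\alpha\beta}(F).$$

Fix $\alpha$, $\beta$ and $F=\{(j_1,j_1'),\dots,(j_k,j_k')\}$. Give each young non-root node $s$ of type $\alpha$ the *left key* $(\mathrm{rank}(s),H_s[j_1],\dots,H_s[j_k])$. Give each young non-root node $t$ of type $\beta$ the *right key* $(\mathrm{rank}(t),H_t[j'_1],\dots,H_t[j'_k])$. The keys agree exactly when the ranks agree and $F\subseteq I(s,t)$. So the pairs of young nodes contribute the following to (9):

$$\sum_{\alpha,\beta,F}\widehat\Omega_{\alpha\beta}(F)\sum_{\text{keys }\eta}\Big(\sum_{s\text{ with left key }\eta}Y_s(z^J)\Big)\Big(\sum_{t\text{ with right key }\eta}X_t(z^J)\Big).\tag{13}$$

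Radix sort groups the nodes by key in time $O(N)$. Each young node occurs in $O(1)$ of the inner sums. By (10) and Substep 4.1, evaluating (13) takes $O(N)$ operations and products of total length $O(N)$.

#### Step 5. Transposition and running time

The gates, the tree $\mathcal T$, the list $\mathcal P$ and the groups in (13) depend only on $G$. Building them is the $O(N)$ pre-processing.

Fix $\mathbf x$ and first compute all quantities that depend only on $\mathbf x$. Step 4 is then a straight-line program for the linear map $\Lambda$ that sends $\mathbf y$ to the coefficient vector $(P_0,\dots,P_{N-1})$ of $P$. It consists of $O(N)$ scalar linear operations and of multiplications $A\mapsto AB$ by known polynomials $B$, of total length $O(N)$. By (2),

$$\mathbf y^\top\mathbf K_f\mathbf x=\sum_rf(r)P_r\qquad\text{for all }\mathbf y.$$

Hence $\mathbf K_f\mathbf x=\Lambda^\top(f(0),\dots,f(N-1))^\top$.

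To apply $\Lambda^\top$, execute the transposes of the instructions in reverse order. A scalar instruction transposes to $O(1)$ scalar instructions. The transpose of $A\mapsto AB$ sends a sequence $(C_r)_r$ to $(\sum_jb_jC_{i+j})_i$, where the $b_j$ are the coefficients of $B$. This is part of the product of $C$ with the reversal of $B$. The total time is therefore $O(\mathsf M(N))$, which proves part 1.

For part 2, put $\chi(z)=\prod_j(z-e^{\lambda_j})^{1+\deg p_j}$. The sequence $f(r)$ satisfies the linear recurrence with characteristic polynomial $\chi$. So the linear functional $z^r\mapsto f(r)$ vanishes on the multiples of $\chi$, and it suffices to compute $P$ in the ring $\mathbb C[z]/(\chi)$.

This ring has bounded dimension, and $z$ is invertible in it because $\chi(0)\ne0$. The recursion over children gives the residues of all $X_s(z^J)$ and $Y_s(z^J)$ in time $O(N)$. The $O(N)$ terms of (9) indexed by $\mathcal P$, and the expression (13), can then be evaluated directly in time $O(N)$. Applying the functional gives a linear program of size $O(N)$ for $\mathbf y\mapsto\mathbf y^\top\mathbf K_f\mathbf x$. Its transpose computes $\mathbf K_f\mathbf x$. ∎

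### A.3 Proofs of Corollary 2.4 and Theorem 2.5

*Proof of Corollary 2.4.* A graph of connected treewidth $k\ge1$ has no $K_{k+2}$ minor, and its bags have diameter at most $k$. By Lemma A.2 it belongs to $\mathcal H_{2k,k+2}$. Bounded degree, bounded genus and a fixed excluded minor each exclude a subdivision of some fixed clique.

A linked octree has maximum degree at most $35$. Its hyperbolicity follows from the argument used for augmented trees (Kaimanovich, 2003), which we include. Use the octree itself as the breadth-first search tree, and call an edge *horizontal* if its ends have equal depth.

Consider a geodesic from $u$ to $v$ with least depth $\mu$ and with $n$ horizontal edges. It has at least $h(u)+h(v)-2\mu$ other edges. Replacing each of its vertices by the ancestor at depth $\mu$ gives a horizontal walk from $u_\mu$ to $v_\mu$ with at most $n$ edges. It follows that

$$d(u,v)=h(u)+h(v)-2\mu+n,\qquad d(u_\mu,v_\mu)=n.$$

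If $\mu=0$, then $n=0$. Otherwise, note that cells at most two horizontal steps apart have equal or touching parents. This gives $n\le\lceil n/2\rceil+2$, so $n\le5$. Since $(u|v)\le\mu$, projecting the walk further shows that $d(u_r,v_r)\le5$ for every $r\le\lceil(u|v)\rceil$.

Given $u,v,p$, take $r=\lceil\min\{(u|p),(p|v)\}\rceil$. Then $d(u_r,v_r)\le10$, so $(u|v)\ge r-5$. Thus (1) holds at the base point $o$ with constant $5$. Changing the base point at most doubles the constant (Bridson & Haefliger, 1999, Sec. III.H.1). So linked octrees belong to $\mathcal H_{10,37}$.

Finally, for $\mathbf x=\mathbf y=\mathbf 1$, the coefficients of $P$ count the ordered pairs at each distance. The distance sums are given by part 2 of Theorem 2.3 with $f(r)=r$ and $\mathbf x=\mathbf 1$. ∎

*Proof of Theorem 2.5.* For maximum degree $\Delta$, take $q=\Delta+2$, so that $J=O(\delta)$. Every ball of radius $7J$ has at most $b=2^{O(\delta)}$ vertices.

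Theorem A.3 is now unnecessary. Let $\mathrm{Hub}(v)$ be the ball of radius $6J$ around $v$, with $\ell=d$, and find escorts and old neighbors by exhaustive search in such balls. Every escort of $a$ starts within distance $4\delta$ of $a$, so we may take $\kappa=b$. The lists $U_s$ and $H_s$ have $O(b)$ entries.

Consequently $\nu$, the number of types and the number of sets $F$ are all at most $2^{b^{O(1)}}$. Every constant in the proof of part 1 of Theorem 2.3 is polynomial in these quantities. ∎

### A.4 Proof of Theorem 2.6

**(a)** To multiply $\sum_{j<n}a_jz^j$ by $\sum_{j<n}b_jz^j$, use the path on $0,\dots,3n-1$. Put $x_j=a_j$ and $f(n+j)=b_j$ for $0\le j<n$, and let all other values be zero. For $0\le k\le2n-2$, the output at vertex $n+k$ is $\sum_ja_jb_{k-j}$.

**(b)** Take two paths, called rails, each with vertices at positions $-3m,\dots,3m^2$. Join them by a path of length $m+1$, called a rung, at each of the positions $-3i$ and $3mj$ for $1\le i,j\le m$. This subdivided ladder has $O(m^2)$ vertices, treewidth $2$ and maximum degree $3$.

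Let $u_{i,s}$ be the vertex on rung $-3i$ that is $s$ steps from the first rail. Let $v_{j,t}$ be the vertex on rung $3mj$ that is $t$ steps from the second rail. Put $n_{ij}=3i+3mj+m+1$. The routes between these vertices along the two rails have lengths $n_{ij}\pm(s-t)$. A route that changes rails traverses a whole rung, so it has length at least $n_{ij}$. Hence

$$d(u_{i,s},v_{j,t})=n_{ij}-|s-t|.$$

Let $A$ and $B$ be the given matrices. The numbers $n_{ij}$ are distinct and congruent modulo $3$. Put $f(n_{ij}-1)=A_{ij}$, let $f$ vanish elsewhere, and put $g(r)=f(r-1)+f(r+1)$. For every integer $e$,

$$f(n_{ij}-|e+1|)+f(n_{ij}-|e-1|)-g(n_{ij}-|e|)=\begin{cases}A_{ij}&\text{if }e=0,\\0&\text{otherwise.}\end{cases}$$

Let $\mathbf x$ equal $B_{jt}$ at $v_{j,t}$ for $1\le j,t\le m$, and let it vanish elsewhere. Then for $1\le i,s\le m$,

$$(AB)_{is}=(\mathbf K_f\mathbf x)_{u_{i,s+1}}+(\mathbf K_f\mathbf x)_{u_{i,s-1}}-(\mathbf K_g\mathbf x)_{u_{i,s}}.$$

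**(c)** Let $D=\lceil\log_2^2n\rceil$. Under SETH, for every $\varepsilon>0$, no algorithm decides in time $O(n^{2-\varepsilon})$ whether two lists of $n$ vectors in $\{0,1\}^D$ contain an orthogonal pair with one vector from each list (Williams, 2005). We may assume that $n$ is a power of two and that no vector is zero.

Take a complete binary tree with $2n$ leaves, and let $m$ be its depth. Assign the first list to the leaves of its left half and the second list to the leaves of its right half. Form $D$ disjoint copies of the tree. For each tree node $t$, add a vertex $c_t$ adjacent to all copies of $t$. For each leaf $t$, also add a vertex $p_t$, adjacent to the $j$-th copy of $t$ exactly when the vector at $t$ has a $1$ in coordinate $j$. The resulting graph has $O(nD)$ vertices.

For a left leaf $t$ and a right leaf $t'$, every $p_t$–$p_{t'}$ path uses at least $2m$ tree edges, besides its first and last edges. A path of length $2m+2$ must stay in one copy of the tree. Such a path exists exactly when the two vectors are not orthogonal. Let $f$ be the indicator of the value $2m+2$, and let $\mathbf x$ be the indicator of the vertices $p_{t'}$ in the right half. An orthogonal pair exists exactly when the output at some $p_t$ in the left half is less than $n$.

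For each tree node, form a bag from all vertices associated with it or with its parent. This is a tree decomposition whose bags have diameter at most $4$, so the graph is $8$-hyperbolic by Lemma A.2.

Now order the vertices $c_t$ and $p_t$ before all others. A path that changes copies passes through one of them. So $\mathrm{Hub}(v)$ contains only such vertices and vertices in the same copy as $v$, all associated with tree nodes within distance $R$ of the node of $v$. Its size is $O(2^R)$, and the family has bounded expansion. This proves the first claim.

For the second claim, put $k=\lceil\log_2D\rceil$. Replace the star centered at each $c_t$ and each $p_t$ by a tree with the same root and the same leaves, in which every vertex has at most two children and every leaf has depth $k$. The graph still has $O(nD)$ vertices, and its maximum degree is at most $4$. The reduction works with $2m+2k$ in place of $2m+2$. The bags now have diameter $O(k)=O(\log\log N)$, and Lemma A.2 completes the proof. ∎
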